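\documentclass{amsart}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amssymb}
\usepackage{mathtools}
\usepackage[round,authoryear]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\usepackage[text={440pt,575pt},headheight=9pt,centering]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\spa}{\operatorname{span}}
\newcommand{\Det}{\operatorname{Det}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Kh}{\widehat{K}}
\newcommand{\Kt}{\widetilde{K}}
\newcommand{\DKL}{D_{\mathrm{KL}}^\perp}
\newcommand{\av}[1]{\langle #1\rangle}

\title[A Scalar Proof of the Log-Likelihood Bounds for Spectral Sparsification]{A Scalar Proof of the Log-Likelihood Bounds for Spectral Sparsification of Laplacian-Constrained Gaussian Graphical Models}
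\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In a Laplacian-constrained Gaussian graphical model, a dense estimate of the precision matrix can be replaced by a spectral sparsifier. The main theorem of Echave-Sustaeta Rodr\'iguez, Abiad and R\"ottger on this procedure decomposes the resulting change in log-likelihood and bounds it from both sides. We give a short proof of the full theorem. Each quantity in the statement equals a weighted sum of its values on two-vertex graphs, and the same nonnegative weights serve for all of them. The theorem therefore follows from one line of scalar calculus, with no auxiliary lemma and no trace or norm inequality. The argument also yields the exact extremes of the log-likelihood change over a Loewner interval, and the optimal constant in the lower bound.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

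A Gaussian graphical model reads the dependence structure of a random vector from the zero pattern of its precision matrix. In a \emph{Laplacian-constrained Gaussian graphical model} (LCGGM), this matrix is the Laplacian of a connected weighted graph \citep{Egilmez2017}. Maximum likelihood tends to select too many edges, and \citet{EAR2026b} propose to thin out the estimate with the spectral sparsifier of \citet{BSS2012}. Their main result, Theorem~3.1 of that paper, quantifies the effect on the fit. It writes the change in log-likelihood in terms of a Kullback--Leibler (KL) divergence and a data residual, and it bounds this change in terms of the accuracy of the sparsifier.

The original proof estimates the two terms by different methods and goes through three lemmas. One derives an eigenvalue formula for the KL divergence, a second bounds that formula by a Taylor estimate, and a third bounds the residual by H\"older's inequality for the operator and trace norms \citep[Lemmas~A.3, A.1 and~A.2]{EAR2026b}.

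In this paper, we show that the theorem is a weighted sum of instances of its own two-vertex case, in which all matrices act as numbers. The reduction uses the spectral theorem and consists of equalities only. The three lemmas and the matrix H\"older inequality are then no longer needed, and the sole estimate in the proof concerns a function of two real variables. As the reduction loses nothing, optimizing that function gives sharp bounds with no further work (Corollary~\ref{cor:sharp}). The results are stated in Section~\ref{sec:lcggm} and proved in Appendix~\ref{sec:proofs}.

\subsection*{Related work.}
Theorem~\ref{thm:main} is due to \citet{EAR2026b}. The only earlier arguments we know of are theirs and its full-rank predecessor \citep[Section~3.1]{EAR2026a}, which also combines a KL estimate with operator--trace duality. We retain two standard ingredients of the original proof: normalization by the square root of the precision matrix, and an elementary bound on $x-\log(1+x)$. Our weights are the squared inner products between two eigenbases, a classical device that we borrow from the usual proof of Klein's trace inequality \citep[see][]{Petz1994,Carlen2010}. \citet{KSD2009} use the same weights to expand Bregman matrix divergences, and they treat singular matrices by restriction to the range, as we do. What we add is the choice of the two eigenbases. Taking one from the normalized sparsifier and one from the normalized data reduces the entire theorem to dimension one in a single step.

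\section{Preliminaries}\label{sec:preliminaries}

\subsection{Laplacians and Spectral Approximation}

Let $d\ge2$, and let $\one\in\RR^d$ be the all-ones vector. A \emph{connected graph Laplacian} is the Laplacian of a connected graph on $d$ vertices with positive edge weights. We only use that such a matrix $K$ is symmetric and positive semidefinite with kernel $\spa(\one)$. Its pseudoinverse is $K^+$ and its positive semidefinite square root is $K^{1/2}$. We write $\Det$ for the product of the nonzero eigenvalues of a matrix. The trace norm $\|\cdot\|_*$ of a symmetric matrix is the sum of the absolute values of its eigenvalues.

Given $\varepsilon\in(0,1)$, we call $\Kt$ an \emph{$\varepsilon$-spectral approximation} of $\Kh$ if $(1-\varepsilon)\Kh\preceq\Kt\preceq(1+\varepsilon)\Kh$ on $\one^\perp$, that is,
\begin{equation}\label{eq:spec}
(1-\varepsilon)\,z^\top\Kh z\;\le\;z^\top\Kt z\;\le\;(1+\varepsilon)\,z^\top\Kh z
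\qquad\text{for all }z\in\one^\perp.
\end{equation}

\subsection{Log-Likelihood and KL Divergence}

The LCGGM with precision $K$ is the centered Gaussian law on $\one^\perp$ with covariance $K^+$. Following \citet{EAR2026b}, we define the log-likelihood at a sample covariance $T$ and the KL divergence by
\begin{align*}
\ell(K;T)&:=\log\Det K-\tr(KT),\\
\DKL(\Kh\,\|\,\Kt)&:=\tfrac12\bigl[\tr(\Kt\Kh^+)-(d-1)-\log\Det(\Kt\Kh^+)\bigr].
\end{align*}
The proof works directly with these formulas. For completeness, we check at the end of Appendix~\ref{sec:proofs} that the second agrees with the probabilistic definition.

\section{Laplacian-Constrained Gaussian Graphical Models}\label{sec:lcggm}

\subsection{Theory}

In the application, $\Kh$ is the dense estimate, $\Kt$ is its sparsifier, and $T$ is computed from training or test data. The statement itself does not depend on how the three matrices arise.

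\begin{theorem}[{\citealp[Theorem~3.1]{EAR2026b}}]\label{thm:main}
Suppose that the connected graph Laplacians $\Kh,\Kt$ satisfy \eqref{eq:spec} for some $\varepsilon\in(0,1)$. For a symmetric matrix $T\succeq0$ with $T\one=0$, put $R(T):=\|\Kh^{1/2}(T-\Kh^+)\Kh^{1/2}\|_*$. Then
\begin{equation}\label{eq:identity}
\ell(\Kt;T)-\ell(\Kh;T)
=-2\,\DKL(\Kh\,\|\,\Kt)-\tr\bigl((\Kt-\Kh)(T-\Kh^+)\bigr)
\end{equation}
and
\begin{equation}\label{eq:bounds}
-\frac{(d-1)\varepsilon^2}{2(1-\varepsilon)}-\varepsilon R(T)
\;\le\;\ell(\Kt;T)-\ell(\Kh;T)\;\le\;\varepsilon R(T).
\end{equation}
\end{theorem}

To see the idea of the proof, consider $d=2$. The space $\one^\perp$ is then a line, so $\Kt=(1+x)\Kh$ and $T=(1+y)\Kh^+$ for real numbers $x,y$ with $|x|\le\varepsilon$. We have $R(T)=|y|$, and the log-likelihood gap is
\begin{equation}\label{eq:g}
g(x,y):=\log(1+x)-x-xy.
\end{equation}
For larger $d$, the numbers $x$ and $y$ become symmetric matrices that need not commute. However, they interact only through the trace of their product. This allows us to write the gap as a weighted sum of the values of $g$ at pairs of their eigenvalues.

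\subsection{Sharp Bounds}

Any other bound on $g$ can be summed in the same way. The best possible choices give the following refinement, which plays no role in the proof of Theorem~\ref{thm:main}.

\begin{corollary}\label{cor:sharp}
In the setting of Theorem~\ref{thm:main}, let $y_1,\dots,y_{d-1}$ be the eigenvalues of $\Kh^{1/2}(T-\Kh^+)\Kh^{1/2}$ on $\one^\perp$.
\begin{enumerate}
\item[(a)] We have
\[
\sum_{j=1}^{d-1}\min_{|x|\le\varepsilon}g(x,y_j)
\;\le\;\ell(\Kt;T)-\ell(\Kh;T)\;\le\;
\sum_{j=1}^{d-1}\max_{|x|\le\varepsilon}g(x,y_j).
\]
For every $\Kh$ and $T$, each bound is attained by a symmetric matrix $\Kt$, not necessarily a Laplacian, that satisfies $\Kt\one=0$ and \eqref{eq:spec}.
\item[(b)] In \eqref{eq:bounds}, the constant $\varepsilon^2/(2(1-\varepsilon))$ can be lowered to $-\varepsilon-\log(1-\varepsilon)$. No smaller constant is valid, even for Laplacians.
\end{enumerate}
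\end{corollary}

\section{Discussion}\label{sec:discussion}

The log-likelihood guarantee for spectral sparsification is a one-dimensional fact, and the factor $d-1$ in \eqref{eq:bounds} is the total mass of the weights. The proof does not use the signs of the entries of $\Kh$ and $\Kt$, or the assumption $T\succeq0$. It thus covers the H\"usler--Reiss surrogate log-likelihood of \citet[Section~4.1]{EAR2026b}, where $T=-\frac12P\overline\Gamma P$ for a symmetric variogram estimate $\overline\Gamma$ and the orthogonal projector $P$ onto $\one^\perp$. With $\RR^d$ in place of $\one^\perp$ and $d$ in place of $d-1$, it also proves the full-rank identity and bounds of \citet[equations~(6)--(8)]{EAR2026a}.

Corollary~\ref{cor:sharp}(a) shows that the Loewner condition alone cannot give better bounds. We have not determined the extremes of the gap when $\Kt$ must also be the Laplacian of a sparse subgraph.

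\begin{thebibliography}{9}

\bibitem[Batson et~al.(2012)]{BSS2012}
J.~Batson, D.~A. Spielman, and N.~Srivastava.
Twice-Ramanujan sparsifiers.
\emph{SIAM Journal on Computing}, 41(6):1704--1721, 2012.

\bibitem[Carlen(2010)]{Carlen2010}
E.~A. Carlen.
Trace inequalities and quantum entropy: an introductory course.
In \emph{Entropy and the Quantum}, Contemporary Mathematics 529, pages 73--140. American Mathematical Society, 2010.

\bibitem[Echave-Sustaeta~Rodr\'iguez et~al.(2026a)]{EAR2026a}
I.~Echave-Sustaeta Rodr\'iguez, A.~Abiad, and F.~R\"ottger.
Learning Gaussian graphical models under total positivity via spectral graph sparsification.
arXiv:2605.17154, 2026a.

\bibitem[Echave-Sustaeta~Rodr\'iguez et~al.(2026b)]{EAR2026b}
I.~Echave-Sustaeta Rodr\'iguez, A.~Abiad, and F.~R\"ottger.
Spectral sparsification of Laplacian-constrained Gaussian and H\"usler--Reiss graphical models.
arXiv:2606.16681, 2026b.

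\bibitem[Egilmez et~al.(2017)]{Egilmez2017}
H.~E. Egilmez, E.~Pavez, and A.~Ortega.
Graph learning from data under Laplacian and structural constraints.
\emph{IEEE Journal of Selected Topics in Signal Processing}, 11(6):825--841, 2017.

\bibitem[Kulis et~al.(2009)]{KSD2009}
B.~Kulis, M.~A. Sustik, and I.~S. Dhillon.
Low-rank kernel learning with Bregman matrix divergences.
\emph{Journal of Machine Learning Research}, 10:341--376, 2009.

\bibitem[Petz(1994)]{Petz1994}
D.~Petz.
A survey of certain trace inequalities.
\emph{Banach Center Publications}, 30:287--298, 1994.

\end{thebibliography}

\appendix

\section{Proofs}\label{sec:proofs}

\subsection{Proof of the Main Theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The matrices $\Kh,\Kt,T$ are symmetric and annihilate $\one$, so we regard them as operators on $\one^\perp$. There $\Det$ and $\Kh^+$ become $\det$ and $\Kh^{-1}$, while traces and trace norms are unchanged. Define symmetric operators $X,Y$ by
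\begin{equation}\label{eq:XY}
\Kt=\Kh^{1/2}(I+X)\Kh^{1/2},\qquad T=\Kh^{-1/2}(I+Y)\Kh^{-1/2},
\end{equation}
and write $X=\sum_i x_iu_iu_i^\top$ and $Y=\sum_j y_jv_jv_j^\top$ in orthonormal eigenbases. Taking $z=\Kh^{-1/2}u_i$ in \eqref{eq:spec} gives $|x_i|\le\varepsilon$. For a function $f(x,y)$, set
\[
\av{f}:=\sum_{i,j}(u_i^\top v_j)^2\,f(x_i,y_j).
\]
By orthonormality, the weights $(u_i^\top v_j)^2$ sum to one over $i$ and over $j$. Hence $\av{1}=d-1$ and $\av{|y|}=\|Y\|_*=R(T)$, and substituting \eqref{eq:XY} into the definitions gives
\begin{align*}
2\,\DKL(\Kh\,\|\,\Kt)&=\tr X-\log\det(I+X)=\av{x-\log(1+x)},\\
\tr\bigl((\Kt-\Kh)(T-\Kh^+)\bigr)&=\tr(XY)=\av{xy},\\
\ell(\Kt;T)-\ell(\Kh;T)&=\log\det(I+X)-\tr X-\tr(XY)=\av{g},
\end{align*}
with $g$ as in \eqref{eq:g}. The three lines add up to zero, which is \eqref{eq:identity}. For $|x|\le\varepsilon$ and $y\in\RR$,
\begin{equation}\label{eq:scalar}
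-\frac{\varepsilon^2}{2(1-\varepsilon)}-\varepsilon|y|
\;\le\;g(x,y)=-\int_0^1\frac{s\,x^2}{1+sx}\,ds-xy
\;\le\;\varepsilon|y|,
\end{equation}
because the integrand lies between $0$ and $s\varepsilon^2/(1-\varepsilon)$. The weights are nonnegative, so applying $\av{\cdot}$ to \eqref{eq:scalar} gives \eqref{eq:bounds}.
\end{proof}

\subsection{Proofs of the Remaining Claims}

\begin{proof}[Proof of Corollary~\ref{cor:sharp}]
For (a), apply $\av{\cdot}$ to $\min_{|t|\le\varepsilon}g(t,y)\le g(x,y)\le\max_{|t|\le\varepsilon}g(t,y)$. To attain either bound, let $x_j$ be a minimizer, respectively a maximizer, of $g(\cdot,y_j)$ on $[-\varepsilon,\varepsilon]$. Define $\Kt$ by $\Kt\one=0$ and \eqref{eq:XY} with $X=\sum_jx_jv_jv_j^\top$. Then \eqref{eq:spec} holds, we may take $u_j=v_j$, and the gap is $\av{g}=\sum_jg(x_j,y_j)$.

For (b), the integrand in \eqref{eq:scalar} is at most $s\varepsilon^2/(1-s\varepsilon)$, whose integral over $[0,1]$ is $-\varepsilon-\log(1-\varepsilon)$. Applying $\av{\cdot}$ gives the improved bound. It is attained by the Laplacian $\Kt=(1-\varepsilon)\Kh$ with $T=\Kh^+$, where $R(T)=0$ and the gap is $(d-1)(\varepsilon+\log(1-\varepsilon))$.
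\end{proof}

\begin{proof}[Proof that $\DKL$ is the KL divergence]
The LCGGM density $f_K$ on $\one^\perp$ satisfies $2\log f_K(z)=\ell(K;zz^\top)-(d-1)\log(2\pi)$. This is affine in $zz^\top$, and $\mathbb{E}[ZZ^\top]=\Kh^+$ for $Z\sim f_{\Kh}$. By \eqref{eq:identity} at $T=\Kh^+$,
\[
2\,\mathbb{E}\log\frac{f_{\Kh}(Z)}{f_{\Kt}(Z)}
=\ell(\Kh;\Kh^+)-\ell(\Kt;\Kh^+)=2\,\DKL(\Kh\,\|\,\Kt).\qedhere
\]
\end{proof}

\end{document}
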